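# BACKPROPAGATION WITH A HIDDEN LAYER SEPARATES WHERE PERCEPTRONS DO, IF AND ONLY IF THE SIGMOID SATURATES SLOWLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sontag and Sussmann proved that gradient descent on a threshold error criterion finds separating weights whenever the data are linearly separable and the net has no hidden neurons. We determine when this remains true with a sigmoidal hidden layer of any size, all weights being trained. For odd sigmoids $\sigma$, under a tameness condition met by the usual activations and criteria, the answer depends only on $\lim_{s\to\infty}\sigma'(2s)/\sigma'(s)$. If this limit is at least $1/2$, every trajectory has finite length, and almost every one converges to zero error and separates in finite time. If it is smaller, as for $\tanh$ and $\arctan$, then for each number of hidden neurons there are separable data on which an open set of trajectories never separates. The first class contains bounded sigmoids, such as $\arctan(\operatorname{arsinh}s)$. We also prove a convergence criterion for arbitrary architectures which contains the theorem of Sontag and Sussmann.

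*Keywords:* Backpropagation, hidden layers, threshold LMS, gradient flows, saturation

## 1 Introduction

The subject of this paper is the long-term behavior of backpropagation, taken in its continuous form as the gradient differential equation of an error function. For nets without hidden neurons, the basic result is Theorem 1 of (Sontag & Sussmann, 1991). It says that if the error is a sum of "penalty functions" of linear forms, and can be made zero, then every trajectory converges to a zero of the error. For threshold criteria this is a counterpart of the Perceptron Learning Theorem. That paper names a positive result for hidden layers as the more desirable goal.

It was shown in (Gori & Tesi, 1992) that one hidden layer creates no spurious local minima when the data are linearly separable. This does not decide convergence, because the weights may escape to infinity. Later results that do control the trajectory, such as (Brutzkus et al., 2018; Lyu et al., 2021; Taheri & Thrampoulidis, 2023), use activations whose slope is bounded away from zero, and either freeze the output weights or start near the origin. Others require very wide nets or linearly independent inputs.

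We give a necessary and sufficient condition on a tame odd sigmoid for the convergence theorem to survive the addition of a hidden layer. Roughly, $\sigma'(s)$ must not decay like $s^{-p}$ with $p>1$, or faster. The condition involves neither the number of hidden neurons nor the error criterion, which may be bounded and nonconvex. A second theorem extends the result of Sontag and Sussmann to any net whose linearizations are separable with a margin that does not decay too quickly.

Section 2 sets up the problem and explains informally what can go wrong. Section 3 contains the definitions, the two theorems, and examples. In Section 4 we construct the data on which quickly saturating sigmoids fail, and discuss related work. The convergence proofs occupy Section 5.

The characterization has limits. It concerns one hidden layer and odd activations. Also, the counterexample depends on the number of hidden neurons and starts from large weights, so it says nothing against small random initial weights in a net much larger than the training set.

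## 2 Perceptrons Versus Hidden Layers

Let $w^1,\dots,w^m\in\mathbb R^n$ carry labels $\epsilon_i=\pm1$. Repetitions are allowed, and both labels are assumed to occur. Put $v^i:=(w^i,1)$ and $V:=\max_i\|v^i\|$. The data are *linearly separable* if there are a unit vector $u$ and a $\gamma_0>0$ with

$$\epsilon_i\langle v^i,u\rangle\ge\gamma_0\quad\text{for all } i. \tag{1}$$

A net with $k$ hidden neurons has weights $z=(a,b,x)\in\mathbb R^N$, where $a\in\mathbb R^k$, $b\in\mathbb R$, and $x=(x_1,\dots,x_k)$ with $x_j\in\mathbb R^{n+1}$. On the $i$th example its output neuron receives

$$f_i(z)=b+\sum_{j=1}^k a_j\,\sigma(s_{ij}),\qquad s_{ij}:=\langle v^i,x_j\rangle , \tag{2}$$

where $\sigma'>0$. We say that $z$ *separates* if $\epsilon_if_i(z)>0$ for all $i$. Training consists in choosing an error

$$E(z)=\sum_{i=1}^m h_i(f_i(z)) \tag{3}$$

and solving

$$\dot z=-\nabla E(z). \tag{4}$$

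For the net (2) this reads

$$\dot b=-\sum_i h_i'(f_i),\qquad \dot a_j=-\sum_i h_i'(f_i)\sigma(s_{ij}),\qquad \dot x_j=-a_j\sum_i h_i'(f_i)\sigma'(s_{ij})v^i. \tag{5}$$

A threshold criterion never penalizes an output for lying too far on the correct side, so $\epsilon_ih_i'\le0$. Up to the factor $a_j$, each hidden neuron therefore moves as a perceptron does, along a nonnegative combination of the vectors $\epsilon_iv^i$. Taking the inner product with $u$ gives

$$\|\dot x_j\|\ \ge\ \gamma_0\,|a_j|\sum_i|h_i'(f_i)|\,\sigma'(s_{ij}). \tag{6}$$

Hence a critical point with positive error must have $a=0$. This is essentially the observation of (Gori & Tesi, 1992).

Far from the origin, the right side of (6) can be small for two reasons. The output neuron may saturate, so that $h_i'(f_i)$ is small on a badly misclassified example. This turns out to be harmless: the error of such an example approaches its limit from below, whereas $E$ approaches its limit from above.

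The hidden neurons may also saturate. Suppose that a neuron's hyperplane is wrong, but classifies the examples nearest to it correctly. If these lie at distance $\eta$, they sharpen the neuron with a force of order $\eta\,\sigma'(\eta\|x_j\|)$. The distant examples try to turn it with a force of order $\sigma'(\|x_j\|)$. When $\sigma'(s)$ behaves like $s^{-p}$, the ratio of the two forces is $\eta^{1-p}$. This suggests that $p=1$ is critical, as we shall prove.

## 3 Penalty Functions and Examples

The first definition is taken from (Sontag & Sussmann, 1991).

**Definition 3.1** A *penalty function* is a differentiable $h:\mathbb R\to\mathbb R$, with $h'$ locally Lipschitz, that vanishes on a nonempty interval $I$ and satisfies $h>0$ and $h'\ne0$ off $I$. □

Then $I$ is closed, and $h'$ is negative to the left of $I$, zero on $I$, and positive to the right. A *threshold pair* consists of penalty functions $h_-,h_+$ with intervals $(-\infty,\alpha_0]$ and $[\beta_0,\infty)$, where $\alpha_0<0<\beta_0$, each of class $C^2$ outside its interval. Given such a pair, we take $h_i=h_\pm$ in (3) according to the sign of $\epsilon_i$.

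**Definition 3.2** A *sigmoid* is an odd $C^2$ function $\sigma:\mathbb R\to\mathbb R$, bounded or not, whose derivative is positive and is nonincreasing on $[0,\infty)$. □

We call a set or function *tame* if it is definable in a fixed o-minimal expansion of the real field. The expansion can be chosen to contain $\exp$, $\log$, $\arctan$ and the error function (Speissegger, 1999). We use the following standard facts (van den Dries, 1998, Chapters 3, 6 and 7).

- Anything defined by a first-order formula from tame objects is tame. This includes semialgebraic functions, compositions and derivatives.
- A tame function of one variable is $C^1$ and monotone on each of finitely many open intervals that cover its domain up to a finite set. In a tame family, the number of intervals is bounded.
- A tame family of nonempty sets admits a tame selection.

For a tame sigmoid, the ratio $\sigma'(2s)/\sigma'(s)$ is thus eventually monotone. We define the *saturation exponent* $p\in[0,\infty]$ by

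$$2^{-p}=\lim_{s\to\infty}\frac{\sigma'(2s)}{\sigma'(s)}. \tag{7}$$

We can now state the main result. Part (b) is proved in Section 4 and part (a) in Section 5.

**Theorem 1** *Consider the net (2), with any $k\ge1$, any tame threshold pair, and a tame sigmoid of saturation exponent $p$.*

*(a) If $p\le1$ and the data are linearly separable, then every solution of (4) has finite length on $[0,\infty)$, so $\tilde z=\lim_{t\to\infty}z(t)$ exists. Moreover $E(\tilde z)=0$ for all initial states outside a closed set of Hausdorff dimension at most $N-k$.*

*(b) If $p>1$, there are linearly separable data in the plane, and a nonempty open set of initial states, for which $z(t)$ separates at no time $t\ge0$ and $\|z(t)\|\to\infty$.*

The exceptional set in (a) has measure zero. It cannot be removed, since $a=0$, $x=0$ and a suitable $b$ give an equilibrium with positive error.

Part of the argument applies to any architecture.

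**Definition 3.3** A *cost function* is a function (3) in which the $h_i$ are penalty functions, with intervals $I_i$, and the $f_i:\mathbb R^N\to\mathbb R$ are arbitrary functions with locally Lipschitz gradients. Its *margin* at a point with $E(z)>0$ is

$$\gamma(z):=\max_{\|\xi\|\le1}\ \min_{i:\,f_i(z)\notin I_i}\ \epsilon_i(z)\,\langle\nabla f_i(z),\xi\rangle ,$$

where $\epsilon_i(z)$ is $+1$ or $-1$ according as $f_i(z)$ lies to the left or to the right of $I_i$. □

Pairing $\nabla E$ with a maximizing $\xi$ shows that

$$\|\nabla E(z)\|\ge\gamma(z)\,r(z),\qquad r(z):=\sum_i|h_i'(f_i(z))|. \tag{8}$$

Note that $r(z)=0$ exactly when $E(z)=0$. For any cost function, solutions of (4) are unique. They exist for all $t\ge0$, because $\int_0^t\|\dot z\|^2\le E(z(0))$ gives $\|z(t)-z(0)\|^2\le tE(z(0))$.

**Theorem 2** *Let $E$ be a cost function in which either every $h_i$ is convex on a neighborhood of $I_i$, or every $f_i$ is linear. Let $\mu$ be positive, continuous and nonincreasing on $[0,\infty)$, with $\int_0^\infty\mu=\infty$. Suppose that a solution of (4) satisfies*

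$$\gamma(z(t))\ge\mu(\|z(t)\|)\quad\text{whenever }E(z(t))>0.$$

*Then it has finite length, and its limit is a zero of $E$.*

A tame penalty function is automatically convex near $I$, since $h'$ is monotone just outside each endpoint. No convexity or growth is required farther away.

### 3.1 The Example of Threshold LMS

Let the output activation $\theta$ be tame and $C^2$, with $\theta(0)=0$ and $\theta'>0$. For target values $\alpha<0<\beta$ in its range, the functions

$$h_-(s)=\max\{\theta(s)-\alpha,0\}^2,\qquad h_+(s)=\max\{\beta-\theta(s),0\}^2$$

form a tame threshold pair. The output neuron may saturate at any speed; in particular $\theta=\tanh$ is allowed. For the hidden neurons, Theorem 1 gives the following.

| $\sigma(s)$ | bounded | $p$ | applicable part |
|---|---|---|---|
| $s+\tanh s$ | no | $0$ | (a) |
| $\operatorname{arsinh}s$ | no | $1$ | (a) |
| $\arctan(\operatorname{arsinh}s)$ | yes | $1$ | (a) |
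| $\arctan s$ | yes | $2$ | (b) |
| $\tanh s$ | yes | $\infty$ | (b) |

**Corollary 3.4** In case (a), with the threshold LMS error and a nonexceptional initial state, $z(t)$ separates for all large $t$, and $E(z(t))$ and $\|z(t)-\tilde z\|$ decay exponentially.

*Proof.* Since $E(\tilde z)=0$, the point $\tilde z$ separates, and so do all nearby points. In particular $a\ne0$ at $\tilde z$. In Definition 3.3, take the $\xi$ whose $x_j$-components are $a_ju/\|a\|$ and whose other components vanish. This gives

$$\gamma(z)\ge\gamma_0\,\|a\|\,\sigma'(V\|z\|), \tag{9}$$

a bound valid for every threshold pair wherever $E>0$. Since $|h_\pm'|=2\theta'\sqrt{h_\pm}$, it follows from (8) that $\|\nabla E\|\ge c\sqrt E$ near $\tilde z$, for some $c>0$. For large $t$ we then have $\dot E\le-c^2E$ and $\|\dot z\|\le-(2/c)\,d\sqrt E/dt$. Integration finishes the proof. ∎

Euler's method converges on bounded time intervals. Hence, as in Corollary 3.4 of (Sontag & Sussmann, 1991), discrete gradient descent from such a state also reaches a separating point if the learning rate is small enough.

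### 3.2 Other Architectures

Suppose that $f_i(z)=\langle v^i,z\rangle$, with arbitrary vectors $v^i$ and arbitrary penalty functions, and that $E(z^*)=0$ for some $z^*$. These are the hypotheses of Sontag and Sussmann. Whenever $f_i(z)\notin I_i$ we have $\epsilon_i(z)\langle v^i,z^*-z\rangle>0$, so $\gamma(z)>0$. The margin depends only on which indices occur and on their signs, so it takes finitely many values. Theorem 2 therefore applies with a constant $\mu$. It yields their theorem, with finite length as an additional conclusion.

A constant $\mu$ also works for a threshold pair and separable data if $f_i(x,y)=\langle v^i,x\rangle+g_i(y)$, as one sees by taking $\xi=(u,0)$. This describes a smooth net of any depth with direct connections from input to output.

## 4 Some Remarks

We now prove Theorem 1(b). Tameness will not be needed. We use only that, for some $\vartheta<1/2$,

$$\sigma'(2s)\le\vartheta\,\sigma'(s)\quad\text{for all large } s.$$

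This implies that $\sigma$ has a finite limit $\ell$ at $+\infty$, and that $\sigma'\to0$ there.

**The data.** On $(\alpha_0,\beta_0)$, the positive $C^1$ function $\varrho=-h_-'/h_+'$ has limits $0$ and $\infty$ at the left and right ends. So $\varrho'>0$ on some subinterval not containing $0$. In it choose $F_0^*<\dots<F_k^*$ such that $\varrho(F_g^*)=m_g^+/m_g^-$, with positive integers $m_g^\pm$. Since

$$m_g^+h_+'+m_g^-h_-'=m_g^-\,|h_+'|\,\big(\varrho-\varrho(F_g^*)\big),$$

the point $F_g^*$ is a nondegenerate local minimum of $m_g^+h_++m_g^-h_-$.

For a small $\eta>0$, to be chosen later, put

$$P_l:=(l,0,1),\qquad d:=(1,1,0),\qquad v_l^\pm:=P_l\pm\eta d.$$

The data form groups $g=0,\dots,k$. Group $g$ consists of $m_g^+$ copies of $v_g^+$, labeled $+1$, and $m_g^-$ copies of $v_{g+1}^-$, labeled $-1$. The vector $u=(0,1,0)$ separates them.

**The output weights.** Suppose for a moment that neuron $j$ responds with $\ell$ on the groups $g\ge j$ and with $-\ell$ on the others. The value of (2) on group $g$ is then

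$$F_g=b+\ell\sum_{j\le g}a_j-\ell\sum_{j>g}a_j .$$

The linear map $(a,b)\mapsto(F_0,\dots,F_k)$ is invertible, and $2\ell a_j=F_j-F_{j-1}$. So the resulting error $\bar E(a,b)$ has a nondegenerate local minimum at the point where $F=F^*$. Take a small closed ball $D$ centered there. We may assume that $-\nabla\bar E$ points strictly inward on $\partial D$, and that on $D$ all $a_j>0$ and all $F_g\in(\alpha_0,\beta_0)\setminus\{0\}$.

Call $z$ *saturated* if $(a,b)\in D$ and, for each $j$, we have $s_{ij}\ge S$ on the groups $g\ge j$ and $s_{ij}\le-S$ on the others. The quantities $f_i,\dot a,\dot b$ depend on $x$ and $\eta$ only through the numbers $\sigma(s_{ij})$. By compactness, we can therefore fix $S>0$ and $A\geq1$, independent of $\eta$, such that at every saturated point:

- $z$ does not separate, because the $f_i$ have a single sign within each group;
- $A^{-1}\le a_j|h_i'(f_i)|\le A$ for all $i,j$;
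- $(\dot a,\dot b)$ points strictly inward if $(a,b)\in\partial D$.

**The hidden weights.** Let $\Pi_j$ be the orthogonal projection onto $P_j^\perp$, and write $d=c_jP_j+q_j$ with $q_j=\Pi_jd$. Direct computation gives

$$c_j=\frac{j}{j^2+1}\le\frac12,\qquad 1<\|q_j\|^2<2,\qquad \langle P_l,q_j\rangle=\frac{l-j}{j^2+1}.$$

Put $s_j^\pm:=\langle v_j^\pm,x_j\rangle$ and let $\eta\le\delta\le1/4$. Suppose that, for some numbers $T_j\ge T_0$,

$$(a,b)\in D,\qquad \pm s_j^\pm\ge S,\qquad \|\Pi_jx_j-T_jq_j\|\le\delta T_j\qquad(j=1,\dots,k). \tag{10}$$

We shall choose $\delta$, then $\eta$, then $T_0$, so that these conditions persist.

By (10), $\langle q_j,x_j\rangle$ lies in $[T_j/2,\,3T_j]$. From $v_j^\pm=(1\pm\eta c_j)P_j\pm\eta q_j$ we get

$$(1-\eta c_j)|s_j^+|+(1+\eta c_j)|s_j^-|=2\eta\langle q_j,x_j\rangle ,$$

and consequently

$$\eta T_j/2\ \le\ \max\{|s_j^+|,|s_j^-|\}\ \le\ 12\eta T_j. \tag{11}$$

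Thus $|\langle P_j,x_j\rangle|=|s_j^++s_j^-|/2\le6\eta T_j$, and so $\|x_j-T_jq_j\|\le7\delta T_j$. It follows that

$$\langle v_l^\pm,x_j\rangle/T_j=\frac{l-j}{j^2+1}+O(\delta),$$

with a constant depending only on $k$. Put $\kappa:=1/(2k^2+2)$. Fix $\delta$ so small that, for $l\ne j$, this expression has the sign of $l-j$ and absolute value at least $\kappa$. If $\kappa T_0\ge S$, then (10) implies that $z$ is saturated.

Separating the terms of (5) that involve $v_j^\pm$ from the rest, we write

$$\dot x_j=\lambda_j^+v_j^+-\lambda_j^-v_j^-+\zeta_j .$$

Under (10) we then have

$$A^{-1}\sigma'(s_j^\pm)\le\lambda_j^\pm\le mA\,\sigma'(s_j^\pm),\qquad\|\zeta_j\|\le C\sigma'(\kappa T_j), \tag{12}$$

where $C=mA(k+3)$. Now fix $\eta=2^{-\nu}\kappa/12$, with the integer $\nu$ so large that $\eta\le\delta$ and $CA\vartheta^\nu\le\delta\eta$. This is possible because $\vartheta<1/2$. If $T_0$ is large, (11) and (12) give

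$$\|\zeta_j\|\le C\vartheta^\nu\sigma'(12\eta T_j)\le\delta\eta\,(\lambda_j^++\lambda_j^-). \tag{13}$$

Require also that $\eta T_0/2>S$. If $s_j^+=S$, then $|s_j^-|\ge\eta T_0/2$ by (11). Hence, for a constant $C'$ independent of $T_0$,

$$\dot s_j^+\ \ge\ A^{-1}\sigma'(S)-C'\big(\sigma'(\eta T_0/2)+\sigma'(\kappa T_0)\big).$$

The same bound holds for $-\dot s_j^-$ when $s_j^-=-S$. We fix $T_0$ so large that it is positive.

**Invariance.** Consider the initial states at which (10) holds strictly with all $T_j=T_0$, with $(a,b)$ in the interior of $D$. They form an open set. It is nonempty, since one may take $x_j=T_0q_j$. Along a solution starting there, define

$$T_j(t):=T_0+\eta\int_0^t(\lambda_j^++\lambda_j^-).$$

Suppose that strictness first fails at time $t_1$. On $[0,t_1]$ we have $T_j\ge T_0$, and (13) gives

$$\Big\|\frac{d}{dt}(\Pi_jx_j-T_jq_j)\Big\|=\|\Pi_j\zeta_j\|\le\delta\dot T_j .$$

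So the third condition in (10) is still strict at $t_1$. The first two cannot reach equality either, because the velocity points strictly inward on their boundaries. Hence there is no such $t_1$.

The solution thus stays saturated and never separates. By (6), the closed set of saturated points contains no critical point. Every $\omega$-limit point of a gradient trajectory is critical, so $\|z(t)\|\to\infty$. ∎

Adding a constant to $\sigma$ only changes the invertible map $(a,b)\mapsto F$, and leaves the differences $F_j-F_{j-1}$ alone. So the construction also covers the logistic function.

The example shows that the decay allowed in Theorem 2 is optimal among powers. Take $\sigma'(s)=(1+s^2)^{-p/2}$ with any $p>1$. By (9), the trajectories above satisfy $\gamma\ge c(1+\|z\|)^{-p}$ for some $c>0$, yet they diverge. With $p=1$, such a bound forces convergence to zero error.

### 4.1 Comparison With Other Results

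In (Gori & Tesi, 1992) the analysis concerns stationary points. Theorem 1(b) shows that such an analysis cannot by itself give convergence of (4), even from almost every initial state. A perceptron-type theorem for pattern-by-pattern updates is stated in (Gori & Maggini, 1996); we make no claim about that algorithm.

The closest convergence theorems for a hidden layer of arbitrary size are those of (Brutzkus et al., 2018) and (Taheri & Thrampoulidis, 2023). They treat discrete algorithms and give explicit rates, but assume a convex loss, fixed output weights, and an activation whose slope is bounded below. Both layers are trained in (Lyu et al., 2021), for leaky rectifiers and small initial weights. In (Du et al., 2019) the width must grow with the training set. Tameness is used in (Kranz et al., 2025) to show that trajectories converge or go to infinity, and divergence is established there when zero error is unattainable. In our example zero error is attainable.

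As for Theorem 2, convergence from arbitrary initial weights under a slowly degenerating gradient inequality appears in (MacDonald et al., 2023), for convex costs, normalized residual nets and linearly independent inputs. Direct connections are treated in (Shamir, 2018), for convex losses and with the output weights projected onto a bounded set. Margins of linearized nets are used, for instance, in (Ji & Telgarsky, 2020). The condition $\int\mu=\infty$ is borrowed from the global inversion theorem of (Hadamard, 1906).

The linear case has discrete antecedents. Boundedness goes back to (Block & Levin, 1970; Aharoni, Duchet, & Wajnryb, 1984), and finite length for relaxed projections is proved in (Güntürk & Thao, 2019; Bauschke & Tung, 2026).

Several tools in the next section are also known. Bounding length through a gradient inequality is the method of Łojasiewicz and of (Kurdyka, 1998), and Lemma 5.2 is the "talweg" argument of (D'Acunto & Kurdyka, 2006). Homogeneous activations obey an exact balance law between layers (Du, Hu, & Lee, 2018), whose defect for other activations is computed in (Rawal & DeWeese, 2026). Saddles are excluded as in (Lee et al., 2016; Panageas & Piliouras, 2017). The steps we believe to be new are Lemma 5.1, which disposes of output saturation, and the use of separability to bound the defect in the balance law by arc length.

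## 5 Proof of Main Result

By uniqueness, a nonconstant solution of (4) never meets a critical point. Along it, $E$ is positive and strictly decreasing. We begin with two lemmas about such solutions.

**Lemma 5.1** Let $E$ be a cost function with each $h_i$ convex near $I_i$. Along any nonconstant solution, $\min_i|f_i(z(t))|$ is bounded, and

$$\boxed{\ \int_0^\infty\gamma(z(t))\,\|\dot z(t)\|\,dt<\infty\ } \tag{14}$$

*Proof.* Let $E_\infty:=\lim E(z(t))$ and $e(t):=E(z(t))-E_\infty>0$. Consider times $t_\nu\to\infty$ and a set $U$ of indices such that $h_i(f_i)\to0$ for $i\in U$, while each other $f_i$ tends to $+\infty$ or to $-\infty$. For $i\notin U$, the value $h_i(f_i)$ is eventually at most its limit, because $h_i$ is nondecreasing as one moves away from $I_i$. These limits add up to $E_\infty$. Therefore

$$0<e(t_\nu)\le\sum_{i\in U}h_i\big(f_i(z(t_\nu))\big)\quad\text{for large }\nu. \tag{15}$$

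In particular $U$ cannot be empty, which proves the first assertion.

For each finite endpoint of each $I_i$, let $g(y)$ be the value of $h_i$ at distance $y$ beyond that endpoint. (A one-point interval gives two such functions.) There is a $y_0>0$ such that all these functions are convex and strictly increasing on $[0,y_0]$, with $g(0)=g'(0)=0$. For small $e>0$ define

$$\psi(e):=\min_g\,g'\big(g^{-1}(e/m)\big)>0 .$$

Then $\psi(e)\to0$ as $e\to0$. For small $e_0>0$, the substitution $e=mg(y)$ gives

$$\int_0^{e_0}\frac{de}{\psi(e)}\le m\sum_g g^{-1}(e_0/m)<\infty .$$

We claim that $r(z(t))\ge\psi(e(t))$ for all large $t$. If not, there are times $t_\nu\to\infty$ at which $r<\psi(e)$, so that $r\to0$ along them. Pass to a subsequence on which every $f_i$ converges in $[-\infty,\infty]$, and let $U$ consist of the indices with finite limits. Those limits are zeros of $h_i'$, so they lie in $I_i$, and (15) applies. For large $\nu$, some $i\in U$ thus has $h_i(f_i)\ge e/m$, with $f_i$ within $y_0$ of $I_i$. Convexity gives $|h_i'(f_i)|\ge\psi(e)$, a contradiction.

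By (8) and the claim, for large $t$,

$$\gamma\,\|\dot z\|\le\frac{\|\nabla E\|^2}{r}\le\frac{-\dot e}{\psi(e)} .$$

The right side is integrable, and $\gamma\|\dot z\|$ is bounded on bounded time intervals. This proves (14). ∎

**Lemma 5.2** If the cost function $E$ is tame, there is a constant $C_0$ such that, for every $M>0$, each arc of a solution contained in $B_M:=\{\|z\|\le M\}$ has length at most $C_0M$.

*Proof.* For $c$ in the interval $E(B_M)$, let $y_M(c)$ minimize $\|\nabla E\|$ on the compact set $B_M\cap E^{-1}(c)$. We choose it to be tame in $(M,c)$. Apart from finitely many points, $E(B_M)$ splits into at most $K$ intervals on which every coordinate of $y_M$ is $C^1$ and monotone, with $K$ independent of $M$. Hence $\int\|y_M'(c)\|\,dc\le2KNM$.

Differentiating $E(y_M(c))=c$ gives $1\le\|\nabla E(y_M(c))\|\,\|y_M'(c)\|$. Parametrize a nonconstant arc by $c=E(z)$. Its length is

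$$\int\frac{dc}{\|\nabla E(z)\|}\le\int\frac{dc}{\|\nabla E(y_M(c))\|}\le2KNM. \qquad ∎$$

**Proof of Theorem 1(a).** We first express the hypothesis $p\le1$ in terms of $\chi:=\sigma/\sigma'$, which is odd and increasing.

By tameness, $\sigma'(\lambda s)/\sigma'(s)$ has a limit as $s\to\infty$, for each $\lambda>0$. By (7) and monotonicity the limit is finite and positive. It is multiplicative and monotone in $\lambda$, so it equals $\lambda^{-p}$. If $\sigma$ is unbounded, l'Hôpital's rule gives $\sigma(\lambda s)/\sigma(s)\to\lambda^{1-p}$. If $\sigma$ is bounded, then $p=1$, since $p<1$ would force $\sigma(2^\nu)\ge2^\nu\sigma'(2^\nu)\to\infty$. So the same limit holds in that case too. Consequently

$$\chi(\lambda M)/\chi(M)\to\lambda\quad\text{as }M\to\infty,\text{ for every real }\lambda .$$

The convergence is uniform on $[-V,V]$, because the functions are monotone and the limit is continuous. Taking $\lambda=2$ also shows that $\chi(M)=o(M^2)$.

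Put $\kappa_M:=M/\chi(M)$. Concavity of $\sigma$ on $[0,\infty)$ gives $0<\kappa_M\le1$. There are numbers $\delta_M\to0$ such that, for $|s|\le VM$,

$$|s\sigma'(s)-\kappa_M\sigma(s)|=M\sigma'(s)\left|\frac sM-\frac{\chi(s)}{\chi(M)}\right|\le\delta_MM\sigma'(s). \tag{16}$$

Next we show that every solution is bounded. Suppose that one is not, and for large $M$ let $t_M$ be the first time at which $\|z\|=M$. On $[0,t_M]$ we have $|s_{ij}|\le VM$, so (5), (16) and (6) give

$$\frac12\frac d{dt}\big(\|x_j\|^2-\kappa_Ma_j^2\big)=-a_j\sum_ih_i'(f_i)\big(s_{ij}\sigma'(s_{ij})-\kappa_M\sigma(s_{ij})\big)\le\frac{\delta_MM}{\gamma_0}\|\dot x_j\|.$$

Sum over $j$, integrate, and apply Lemma 5.2. The result is

$$\boxed{\ \|x(t)\|^2\le\|a(t)\|^2+\|x(0)\|^2+\frac{2\sqrt k\,C_0}{\gamma_0}\,\delta_MM^2\qquad(0\le t\le t_M)\ } \tag{17}$$

By Lemma 5.1, $\min_i|f_i|$ is bounded by some $B$ independent of $t$. So (2) gives $|b|\le B+\sqrt k\,\sigma(VM)\|a\|$ on $[0,t_M]$. Together with (17), this yields

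$$\|z(t)\|\le C_1\,\sigma(VM)\,\|a(t)\|+o(M)$$

uniformly on $[0,t_M]$, with $C_1$ independent of $M$. For large $M$, at those times $t\le t_M$ when $\|z\|\ge M/2$, we therefore have $\|a\|\ge M/(4C_1\sigma(VM))$. At such times (9) gives

$$\gamma(z)\ge\frac{\gamma_0M}{4C_1\chi(VM)}.$$

The solution travels a distance of at least $M/2$ during these times. Hence

$$\int_0^{t_M}\gamma\,\|\dot z\|\,dt\ \ge\ \frac{\gamma_0M^2}{8C_1\chi(VM)}\ \longrightarrow\ \infty ,$$

contradicting (14). So every solution is bounded. By Lemma 5.2 it has finite length, and it therefore converges to a critical point.

It remains to examine a critical point with $E>0$. By (6) it has $a=0$, so all $f_i=b$. Since $\sum_ih_i'(b)=0$ and some term is nonzero, both $h_+'(b)$ and $h_-'(b)$ are nonzero. Thus $\alpha_0<b<\beta_0$, and $E$ is $C^2$ near the point. In the direction that changes $a_j$ by $y_j$ and $x_j$ by $Ly_ju$, and fixes $b$, the second derivative of $E$ is

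$$\sum_ih_i''(b)\Big(\sum_jy_j\sigma(s_{ij})\Big)^2+2L\sum_jy_j^2\sum_ih_i'(b)\,\sigma'(s_{ij})\langle v^i,u\rangle .$$

By (1), the last sum over $i$ is negative for each $j$. For large $L$ the expression is thus negative definite in $y\in\mathbb R^k$. So the Hessian has at least $k$ negative eigenvalues.

We use the center-stable manifold theorem (Shub, 1987, Theorem III.7) in the following form. Suppose that the derivative of a $C^1$ local diffeomorphism of $\mathbb R^N$ at a fixed point has at least $k$ eigenvalues of modulus greater than one. Then there are an open neighborhood of the point, and an embedded $C^1$ disc of dimension at most $N-k$, such that every point whose forward orbit stays in the neighborhood lies in the disc.

This applies to the time-one map of (4) at each critical point with $E>0$, and countably many of the neighborhoods cover all such points. A solution converging to one of these points lies in one of the corresponding discs at some integer time. The inverse of each time-$t$ map is locally Lipschitz, and so does not increase Hausdorff dimension. The exceptional initial states therefore form a set of dimension at most $N-k$.

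Finally, let $E_c:=\min_b\sum_ih_i(b)>0$. Every limit has either $E=0$ or $E\ge E_c$. So an initial state is exceptional exactly when $E(z(t))\ge E_c$ for all $t$, which is a closed condition. ∎

**Proof of Theorem 2.** For a constant solution, the conclusion follows from (8). Assume then that the solution is nonconstant.

Suppose first that each $h_i$ is convex near $I_i$. Put $L(t):=\|z(0)\|+\int_0^t\|\dot z\|$, so that $L(t)\ge\|z(t)\|$. Then

$$\int_{L(0)}^{L(t)}\mu\ \le\ \int_0^t\mu(\|z\|)\,\|\dot z\|\ \le\ \int_0^\infty\gamma\,\|\dot z\|<\infty$$

by (14). Since $\int_0^\infty\mu=\infty$, the function $L$ is bounded. So the solution has finite length and converges to a critical point $\tilde z$. Passing to the limit in $\|\nabla E\|\ge\mu(\|z\|)\,r$ gives $r(\tilde z)=0$, that is, $E(\tilde z)=0$.

Now let $f_i(z)=\langle v^i,z\rangle$, with arbitrary penalty functions, and again put $V=\max_i\|v^i\|$. Choose $B>0$ so that every $I_i$ meets $[-B,B]$. Let $H$ range over the subspaces spanned by subsets of the $v^i$, including $\{0\}$, and let $Q_H$ be the orthogonal projection onto $H^\perp$. Let $\kappa>0$ be the least of the numbers $\|Q_Hv^i\|$ with $v^i\notin H$. Define

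$$c_0:=0,\qquad c_{d+1}:=c_d+\Big(\frac{B+V\sqrt{c_d}}{\kappa}\Big)^2,\qquad\Psi(y):=\max_H\big(\|Q_Hy\|^2+c_{\dim H}\big).$$

This function has the following property.

($*$) If $H$ attains the maximum at $y$ and $\langle v^i,Q_Hy\rangle\ne0$, then $\langle v^i,y\rangle$ has the same sign as $\langle v^i,Q_Hy\rangle$, and has absolute value at least $B$.

Indeed, let $d=\dim H$, and note that $v^i\notin H$. Comparing $H$ with $\{0\}$ gives $\|y-Q_Hy\|^2\le c_d$. Comparing it with $H+\mathbb Rv^i$ gives

$$c_{d+1}-c_d\le\langle v^i,Q_Hy\rangle^2/\|Q_Hv^i\|^2 .$$

So $|\langle v^i,Q_Hy\rangle|\ge B+V\sqrt{c_d}$, whereas $|\langle v^i,y-Q_Hy\rangle|\le V\sqrt{c_d}$. This proves ($*$).

Wherever a maximum of differentiable functions of $t$ is differentiable, its derivative equals that of any function attaining the maximum. By ($*$) and the choice of $B$, for almost every $t$ and a maximizing $H$,

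$$\frac{d}{dt}\Psi(z(t))=-2\sum_ih_i'(\langle v^i,z\rangle)\,\langle v^i,Q_Hz\rangle\le0 .$$

Since $\Psi$ is locally Lipschitz and $\Psi(z)\ge\|z\|^2$, the solution is bounded. It therefore has an $\omega$-limit point $z^*$, which is critical. As in the first case, the margin hypothesis gives $E(z^*)=0$.

Finally, let $W(t)\ge0$ be the maximum of $\langle y,z(t)-z^*\rangle$ over the compact convex set $\{y:\Psi(y)\le c_N+1\}$. The constraints hold strictly at $y=0$. So at a maximizer $y$, the Kuhn-Tucker conditions express $z(t)-z^*$ as a nonnegative combination of vectors $Q_Hy$ with $H$ attaining $\Psi(y)$. If $h_i'(f_i)\neq0$, then $\langle v^i,z-z^*\rangle$ has the sign of $h_i'(f_i)$, and hence so does $\langle v^i,Q_Hy\rangle$ for one of these $H$. By ($*$), $h_i'(f_i)\langle v^i,y\rangle\ge B|h_i'(f_i)|$. The locally Lipschitz function $W$ thus satisfies

$$\dot W=\langle y,\dot z\rangle\le-Br\le-(B/V)\,\|\dot z\|$$

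almost everywhere. The length of the solution is at most $VW(0)/B$, and its limit is $z^*$. ∎
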